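\documentclass{lmcs}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\lock}{{\tt lock}}
\newcommand{\unlock}{{\tt unlock}}
\newcommand{\pass}{{\tt pass}}
\newcommand{\MUTEX}{{\sc mutex}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title[On the Space Cost of Starvation-Freedom and Bounded Bypass]
{On the Space Cost of Starvation-Freedom and Bounded Bypass, with Arbitrary Operations on Single Small Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One test-and-set bit gives deadlock-free mutual exclusion to any number $n$ of processes, and two counters of $\lceil\log_2 n\rceil$ bits give bounded bypass. We ask whether a comparably small memory can still prevent starvation when it is divided into small words. We consider deterministic asynchronous protocols in which each step applies an \emph{arbitrary} read-modify-write operation to \emph{one} word. To the best of our knowledge, the only lower bound known in this generality is $\Omega(\log n)$ bits, which dates from 1982.

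We prove that every starvation-free protocol whose words have at most $q$ values uses more than $\sqrt n/(3q^2)$ words. For words of constant size, this improves the known bound exponentially. It follows that words of $\Theta(\log n)$ bits are necessary and sufficient for starvation-freedom in $n^{o(1)}$ space. Processes may run different programs and keep unbounded local memory.

For bounded bypass and intermittent bounded bypass, as defined by van Glabbeek, Gorla and Spronck, we determine the cost up to a constant factor: it is $\Theta(\lceil n/q\rceil)$ words, and between $n-1$ and $n+1$ when the words are bits. For post-doorway bounded bypass, the cost is $\Theta(n)$ when both the word size and the length of the doorway are constant.
\end{abstract}

\maketitle

\section{The Space Cost of the {\MUTEX} Problem}
\label{sec:problem}

In the mutual exclusion ({\MUTEX}) problem \cite{Dij65}, each of $n$ reliable, asynchronous processes may repeatedly call a function \lock, execute a critical section, and call a function \unlock. We call one such cycle a \emph{passage}. A {\MUTEX} protocol implements the two functions in shared memory so that two processes are never in their critical sections together. As usual, liveness is required only when every process that is in a passage keeps taking steps, and \unlock\ is then required to terminate.

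A protocol is \emph{deadlock-free} if a pending \lock\ is always followed by some entry into the critical section. It is \emph{starvation-free} if every \lock\ terminates. Van Glabbeek, Gorla and Spronck \cite{GGS26} place three further properties above starvation-freedom. \emph{Bounded bypass} limits how often a process can be overtaken after the first instruction of its \lock. \emph{Post-doorway bounded bypass} starts counting after a bounded initial part of the \lock, the doorway. \emph{Intermittent bounded bypass} suspends the count during a bounded number of writes.

They also analyse a transformation, due to Bar-David (see \cite{Tau06}), that lifts any deadlock-free protocol to bounded bypass. The transformation adds one flag per process. Applied to a test-and-set lock, it turns a protocol of one bit into one of more than $n$ bits. Fairness does not need that much information: the ticket lock \cite{MS91} achieves bounded bypass with two counters modulo $n$. However, the ticket lock updates $\log_2 n$ bits in one atomic step. This leads to our question:

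\begin{quote}\it
Can starvation be prevented with little memory if the atomic operations are as powerful as we like, but each of them acts on one small word?
\end{quote}

We show that, for deterministic protocols, it cannot. With $q$-valued words, starvation-freedom needs more than $\sqrt n/(3q^2)$ words (Theorem~\ref{thm:main}), and bounded bypass needs $\Theta(\lceil n/q\rceil)$ words (Theorems~\ref{thm:doorway} and~\ref{thm:upper}). The first of these is our main result. We do not know whether its exponent $1/2$ is optimal.

\section{Assumptions on the Hardware}
\label{sec:model}

The shared memory consists of $m\geq1$ \emph{words}. Word $x$ has a finite domain $D_x$, and $q\geq 2$ is an upper bound on the sizes of these domains. A \emph{transition} is a triple $(x,a,b)$ with $a,b\in D_x$, where $a=b$ is allowed. The number of transitions is
\[
T=\sum_x |D_x|^2\;\leq\; mq^2 .
\]

Each process is a deterministic automaton with its own, possibly infinite, set of states. Its state determines the word $x$ that it accesses next. Its state and the value $a$ that it finds in $x$ determine the value $b$ that it leaves there, and its next state. All this happens in one indivisible step. Reads, writes, swap, compare-and-swap and fetch-and-add are special cases. Lower bounds in this model also hold for safe and regular registers, since these admit all executions in which operations do not overlap.

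Every state is of one of four kinds: \emph{idle}, \emph{locking}, \emph{critical} or \emph{unlocking}. A step from an idle or locking state leads to a locking or critical state. A step from a critical or unlocking state leads to an unlocking or idle state. The step from an idle state is the first step of \lock. A process may have many idle states, so it may remember all its earlier passages.

A \emph{configuration} consists of the contents of the memory and the states of the processes. It is \emph{quiet} if all processes are idle; the initial configuration is quiet. Process $p$ is \emph{poised for} $e=(x,a,b)$ if it accesses $x$ next and would leave $b$ there upon finding $a$. This depends only on the state of $p$. The \emph{step} $(p,e)$ can be taken when $p$ is poised for $e$ and $x$ holds $a$.

An \emph{execution from $C$} is a sequence of steps that can be taken one after the other, starting in configuration $C$. If $\alpha$ is a finite one, $C\alpha$ is the resulting configuration. When $C$ is not mentioned it is the initial configuration, and $C\alpha$ is then \emph{reachable}. An execution is \emph{$P$-only} if all its steps are taken by processes in $P$. We often use that a $P$-only execution from $C$ is also an execution from every configuration that agrees with $C$ on the memory and on the states of $P$.

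Given a state of a process $r$ and memory contents $A$, the \emph{solo run of $r$ from $A$} is the infinite sequence of steps that $r$ takes when it runs alone from there, starting a new passage whenever it is idle. The starting point need not be reachable.

\begin{defi}\label{def:sf}
An execution is \emph{fair} if every process either takes infinitely many steps or ends in an idle state. A {\MUTEX} protocol is \emph{starvation-free} if, in every fair execution, every passage that is started is completed. It has \emph{bounded bypass after $d$ steps} if, moreover, there is a bound on the number of entries into the critical section that can occur while some process remains in a \lock\ of which it has taken at least $d$ steps.
\end{defi}

Bounded bypass in the sense of \cite{GGS26} is the case $d=1$, and post-doorway bounded bypass is the case where $d$ bounds the length of the doorway. Intermittent bounded bypass implies the case $d=1$ in our model: since steps do not overlap, each of the boundedly many excused writes excuses at most one bypass.

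Two kinds of space lower bound are known. The first kind allows all operations and counts the states of the whole memory. Burns, Jackson, Lynch, Fischer and Peterson \cite{BJLFP82} prove that a single read-modify-write variable needs $\Omega(\sqrt n)$ values for starvation-freedom and $n$ values for bounded waiting. They improve the former to about $n/2$ for processes that forget their earlier passages. For several words, these results bound the \emph{product} of the domain sizes and give $\Omega(\log n)$ bits. No bound of this kind can give more, because $n+O(1)$ values suffice \cite{BJLFP82}.

The second kind counts words of any size, but restricts the operations. Burns and Lynch \cite{BL93} prove that $n$ read/write registers are needed, even for deadlock-freedom. Fich, Hendler and Shavit \cite{FHS06} prove that starvation-freedom needs $\Omega(n)$ objects if the operations are reads, writes and conditional primitives such as compare-and-swap. Some restriction is necessary here: besides the ticket lock, there is a bounded-bypass protocol with two large variables that uses swap \cite{CH05}. Linear bounds for non-blocking problems, such as those of \cite{JTT00} and, for bounded domains, \cite{Ove23}, also restrict the operations. They do not apply to protocols in which processes may wait for each other.

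Arguments of the second kind conceal a step by having it overwritten, or by scheduling it when it has no effect. Neither is possible for an operation as simple as flipping a bit and returning its old value. A second flip restores the bit, but the process that performs it has seen the first one. We may suspend that witness for a while. In a fair execution, however, it must eventually resume, and it can then tell the others what it saw. This is the obstacle that we have to overcome.

\section{Hidden Groups}
\label{sec:hidden}

In this section and the next, we fix a starvation-free {\MUTEX} protocol.

\begin{lem}\label{lem:flush}
Let $C$ be reachable, and let $P$ contain all processes that are not idle in $C$. Then some finite $P$-only execution leads from $C$ to a quiet configuration.
\end{lem}
\begin{proof}
Schedule the non-idle processes in round-robin order, dropping each as soon as it is idle. If this went on forever, we would obtain a fair execution with an incomplete passage.
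\end{proof}

As in \cite{BJLFP82}, we shall conceal several processes at once by letting their changes to the memory cancel out. We need to keep several such groups concealed independently of each other.

\begin{defi}\label{def:hidden}
A family $\cG$ of pairwise disjoint sets of processes, called \emph{groups}, is \emph{hidden} in a configuration $C$ if
\begin{itemize}
\item every process outside the groups is idle in $C$, and
\item each member of a group can be assigned an idle state, its \emph{alibi}, such that $C^{\cS}$ is reachable for every $\cS\subseteq\cG$. Here $C^{\cS}$ is obtained from $C$ by putting all members of the groups in $\cS$ into their alibis.
\end{itemize}
\end{defi}

In particular, $C=C^{\emptyset}$ is reachable, and $C^{\cG}$ is reachable and quiet. The empty family is hidden in the initial configuration.

For an execution $\alpha$ and a set $G$ of processes, let $\alpha{\setminus}G$ be $\alpha$ without the steps of the members of $G$. If $\alpha$ is a finite execution from a quiet configuration $I$, we say that \emph{$\alpha$ hides $G$} when $\alpha{\setminus}G$ is also an execution from $I$, and $I(\alpha{\setminus}G)$ is quiet and has the same memory contents as $I\alpha$.

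\begin{lem}\label{lem:hidden}
Let $\cG$ be hidden in $C$, and let $P$ be a set of processes outside its groups.
\begin{enumerate}
\item If a $P$-only execution $\alpha$ from $C^{\cG}$ hides $G\subseteq P$, then $\cG\cup\{G\}$ is hidden in $C\alpha$.
\item For each $G\in\cG$ there is a finite $G$-only execution $\delta$ such that $\cG\setminus\{G\}$ is hidden in $C\delta$. We say that $\delta$ \emph{releases} $G$.
\item If $G\in\cG$ does not contain all processes, then no member of $G$ is critical in $C$.
\end{enumerate}
In (1) and (2), the groups other than $G$ keep their alibis.
\end{lem}
\begin{proof}
(1) As alibis of the members of $G$, take their states in $C$. For each $\cS\subseteq\cG$, both $\alpha$ and $\alpha{\setminus}G$ are executions from $C^{\cS}$. They lead to $(C\alpha)^{\cS}$ and $(C\alpha)^{\cS\cup\{G\}}$, respectively.

(2) Apply Lemma~\ref{lem:flush} to $C^{\cG\setminus\{G\}}$ and $G$. For every $\cS\subseteq\cG\setminus\{G\}$, the resulting $\delta$ is an execution from $C^{\cS}$ that leads to $(C\delta)^{\cS}$.

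(3) Let $r\notin G$. Running $r$ alone forever from $C^{\cG}$ gives a fair execution, so $r$ becomes critical. The same steps can be taken from the reachable configuration $C^{\cG\setminus\{G\}}$, in which the members of $G$ have the same states as in $C$. Mutual exclusion gives the claim.
\end{proof}

\section{The Cost of Starvation-Freedom}
\label{sec:sf}

The proof has three parts. We first identify a pattern of steps, the relay, that conceals a process forever without suspending any other process forever. We then build a small hidden group that supplies one link of such a relay. Finally, we join infinitely many of these groups into a fair execution.

\subsection{Relays}

Suppose that an execution performs a transition $e$ again and again, and that each process that does so then pauses until $e$ is performed the next time. A newcomer can take the place of the first of these processes, the first can take the place of the second, and so on. Every one of them sees the value that it saw before, and none waits forever.

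\begin{defi}\label{def:relay}
A transition $e$ is \emph{relayed} in an execution $\beta$ if $\beta$ contains an infinite subsequence of steps $s_1,s_2,\dots$, all with transition $e$, such that the process taking $s_i$ takes no further step up to and including $s_{i+1}$. We fix such a subsequence and call its steps the \emph{$e$-slots}.
\end{defi}

\begin{lem}\label{lem:relay}
Let $\beta$ be an infinite fair execution in which process $r$ takes finitely many steps. Let $\rho$ be the solo run of $r$, starting in its final state in $\beta$, from some memory contents $A$. Then some transition of $\rho$ is not relayed in $\beta$.
\end{lem}
\begin{proof}
Suppose that all transitions of $\rho$ are relayed. We merge $\rho$ into $\beta$, producing an execution $\gamma$. We copy $\beta$ up to the last step of $r$, if there is one, and then treat the remaining steps of $\beta$ one at a time. Some slots are \emph{delayed}: they have been treated, but not yet appended to $\gamma$. We maintain the following invariant, where $\beta'$ is the treated prefix of $\beta$ and $\rho'$ is the prefix of $\rho$ appended so far.
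\begin{enumerate}
\item[(i)] $\gamma$ is an execution that ends with the same memory contents as $\beta'$.
\item[(ii)] Every delayed step is the last slot of its transition in $\beta'$, and the last step of its process in $\beta'$. Apart from the delayed steps, each process other than $r$ has taken the same sequence of steps in $\gamma$ as in $\beta'$.
\item[(iii)] For each word $x$, view the delayed steps with transitions $(x,a,b)$ as edges $a\to b$. They form a simple, possibly empty, path $\pi_x$ from the value of $x$ in $A$ to the value of $x$ after running $\rho'$ from $A$.
\end{enumerate}
At first nothing is delayed and $\rho'$ is empty, so the invariant holds.

Let $s$ be the next step of $\beta$. By (ii) and Definition~\ref{def:relay}, the process taking $s$ has no delayed step. Let $e=(x,a,b)$ be the transition of the next step of $\rho$. Then $\pi_x$ ends in $a$. Since $\pi_x$ is simple, none of its edges leaves $a$, so no delayed step has transition $e$. Hence exactly one of the following cases applies.
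\begin{enumerate}
\item \emph{$s$ is a slot, and a step $s'$ with the same transition is delayed.} Append $s'$, and delay $s$ in its stead.
\item \emph{$s$ is an $e$-slot, and $b$ is not a vertex of $\pi_x$.} Append $(r,e)$ and delay $s$. This extends $\pi_x$ by the edge $a\to b$.
\item \emph{$s$ is an $e$-slot, and $b$ is a vertex of $\pi_x$} (possibly $b=a$). Append $(r,e)$, then the delayed steps along $\pi_x$ from $b$ to $a$, and then $s$. This cuts $\pi_x$ back to $b$.
\item \emph{None of the above.} Append $s$.
\end{enumerate}
By (i), the word accessed by $s$ holds the value that $s$ expects. By (ii), the process of a delayed step is still poised for it. So in cases (1), (2) and (4) the appended step can be taken, and it has the same transition as $s$. In case (3), $r$ changes $x$ from $a$ to $b$, the delayed steps bring it back to $a$, and then $s$ can be taken. In all cases the invariant is preserved.

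A step is delayed at most until the next slot of its transition. Hence, in the limit, every process other than $r$ takes exactly the same sequence of steps in $\gamma$ as in $\beta$. Every transition of $\rho$ has infinitely many slots, so all of $\rho$ is appended. Thus $\gamma$ is fair. Since $\beta$ is fair, $\rho$ starts in an idle state. By starvation-freedom, $r$ is critical after some number $j$ of steps of $\rho$.

Now repeat the construction, but use only cases (1) and (4) once $j$ steps of $\rho$ have been appended. Then $r$ remains critical forever, while the other processes still take all their steps of $\beta$. One of them takes infinitely many steps in the fair execution $\beta$, and so becomes critical infinitely often. This contradicts mutual exclusion.
\end{proof}

\subsection{A Hidden Group that Imitates a Solo Run}

We now look for a process $r$ and a hidden group such that every transition in a solo run of $r$ is the last step of a member of the group. The group is formed by running processes one after the other and stopping each when it does something that has not yet been done twice.

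The changes that such a group makes to the memory may be irreversible, so we do not try to undo them. Instead, we let processes outside the group make the net change. These processes have been stopped in advance, in the manner of a covering argument \cite{BL93}.

\begin{lem}\label{lem:group}
Let $I$ be reachable and quiet, and let $P$ be a set of at least $T(2T+1)$ processes. There are a finite $P$-only execution $\alpha$ from $I$, a set $G\subseteq P$ with $|G|\leq 2T$, a process $r\in P\setminus G$ and memory contents $A$ such that:
\begin{enumerate}
\item[(a)] $\alpha$ hides $G$;
\item[(b)] $r$ takes no step in $\alpha$;
\item[(c)] for every transition $e$ in the solo run of $r$ from $A$, starting in its state in $I$, there is a member of $G$ whose last step in $\alpha$ has transition $e$.
\end{enumerate}
\end{lem}
\begin{proof}
We maintain a set $H$ of transitions $(x,a,b)$ with $a\neq b$, a set $U\subseteq P$ with $|U|=|H|(2T+1)$, and a finite $U$-only execution $\lambda$ from $I$. For each $e\in H$ there is a process $h_e\in U$, the \emph{holder} of $e$, that is poised for $e$ in $I\lambda$. Different transitions have different holders. Initially $H$, $U$ and $\lambda$ are empty.

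\smallskip\noindent\emph{Exploration.}
Since $H$ contains no transition $(x,a,a)$, we have $|H|\leq T-1$. So we can pick distinct processes $g_1,\dots,g_{2T+1}\in P\setminus U$. We run them from $I\lambda$ as follows. Call a step \emph{marked} if its transition has occurred at most once before in this exploration. Process $g_1$ runs alone up to and including its first marked step, then $g_2$ does the same, and so on.

There are at most $2T$ marked steps, so some $g_j$ runs forever without taking one. Let $r=g_j$ and $G=\{g_1,\dots,g_{j-1}\}$. Let $\eta$ be the finite execution formed by the steps of $G$, and let $A$ be the memory contents after $\eta$.

A step of $\eta$ is a \emph{discovery} if it gives its word a value that this word had neither at the start of $\eta$ nor at any earlier point of $\eta$. A discovery is the first occurrence of its transition in $\eta$. Hence it is marked, and it is the last step of its process in $\eta$. We distinguish two cases.

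\smallskip\noindent\emph{Case 1: some discovery has a transition $e\notin H$.}
Append to $\lambda$ the part of $\eta$ before this discovery, and let $h_e$ be the process that is about to take it. Add $e$ to $H$, and add $g_1,\dots,g_{2T+1}$ to $U$. The earlier holders have not moved, so all requirements still hold, and we start a new exploration. As $H$ grows each time, we eventually reach the other case.

\smallskip\noindent\emph{Case 2: the transitions of all discoveries are in $H$.}
For each word $x$, we select some discoveries, working backwards. Let $v$ be the value of $x$ after $\eta$. If $v$ is the value of $x$ at the start of $\eta$, we stop. Otherwise we select the discovery of $v$, say with transition $(x,u,v)$, and continue with $u$ in place of $v$. The value $u$ is either the starting value or was discovered earlier than $v$, so this terminates. In their order of occurrence, the selected steps on $x$ lead from the value of $x$ before $\eta$ to its value after $\eta$.

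Obtain $\eta'$ from $\eta$ by replacing every selected step $(g,e)$ by $(h_e,e)$. Then $\eta'$ is an execution from $I\lambda$, for three reasons:
\begin{itemize}
\item its sequence of transitions is that of $\eta$;
\item each member of $G$ loses at most its last step;
\item selected steps have distinct transitions, so each holder takes at most one step, and it is poised for that step.
\end{itemize}
Moreover, $\eta'{\setminus}G$ consists of the steps of the holders. By the way these were selected, it is also an execution from $I\lambda$, and it too ends with memory contents $A$.

Only members of $U$ can be non-idle in $I\lambda(\eta'{\setminus}G)$. By Lemma~\ref{lem:flush}, a $U$-only execution $\delta$ leads from there to a quiet configuration. It is also an execution from $I\lambda\eta'$. Put $\alpha=\lambda\eta'\delta$. Since $G\cup\{r\}$ is disjoint from $U$, we have $\alpha{\setminus}G=\lambda(\eta'{\setminus}G)\delta$, and (a) and (b) follow.

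For (c), let $e$ occur in the solo run of $r$ from $A$. Its first occurrence in that run was not marked, so $e$ occurs at least twice in $\eta$. The second occurrence is marked, and hence is the last step of a member of $G$. It is not a discovery, so it has not been replaced in $\eta'$.
\end{proof}

\subsection{From Hidden Groups to Relays}

We apply Lemma~\ref{lem:group} infinitely often, and keep each group hidden until later groups have repeated all its relevant transitions. Different applications may yield different transitions, and some of these may never come back. So we must also hold on to a few candidates for the role of the starving process, without knowing which of them will succeed. The rule used for this, in which the older of two competing candidates survives, is reminiscent of Safra's determinization construction \cite{Saf88}.

\begin{thm}\label{thm:main}{\bf (The cost of starvation-freedom)}
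Every starvation-free {\MUTEX} protocol for $n$ processes in the model of Section~\ref{sec:model} satisfies
\[
n<4T^2+2T,\qquad\text{where } T=\sum_x|D_x|^2 .
\]
In particular, it uses $m>\sqrt n/(3q^2)$ words.
\end{thm}
\begin{proof}
The second claim follows from the first, because $T\leq mq^2$ gives $n<6m^2q^4$. For the first, suppose that $n\geq 4T^2+2T$. We construct an execution that contradicts Lemma~\ref{lem:relay}.

\smallskip\noindent\emph{The rounds.}
We proceed in rounds $t=1,2,\dots$, starting from the initial configuration. Round $t$ produces a group $G_t$, a process $r_t$ and a non-empty set $F_t$ of transitions. Between rounds, a family $\cG$ of at most $T$ of the earlier groups is hidden in the current configuration $C$, and at most $T$ of the earlier rounds are \emph{reserved}. Round $t$ consists of three actions.
\begin{enumerate}
\item Let $P$ consist of the processes that are in no group of $\cG$ and are not $r_s$ for a reserved round $s$. Then
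\[
|P|\;\geq\; n-2T^2-T\;\geq\; T(2T+1).
\]
Apply Lemma~\ref{lem:group} to $C^{\cG}$ and $P$, obtaining $\alpha_t$, $G_t$, $r_t$ and $A_t$. Let $F_t$ be the set of transitions in the solo run of $r_t$ from $A_t$. Execute $\alpha_t$ and add $G_t$ to $\cG$, using Lemma~\ref{lem:hidden}(1).
\item For $e\in F_1\cup\dots\cup F_t$, let $\ell_t(e)$ be the largest $u\leq t$ with $e\in F_u$. Using Lemma~\ref{lem:hidden}(2), release one by one all $G_s\in\cG$ such that $\ell_t(e)>s$ for every $e\in F_s$.
\item Reserve round $t$. For each reserved round $s$, choose as its current \emph{key} a transition $e\in F_s$ that minimizes $\ell_t(e)$. Among reserved rounds with the same key, only the earliest remains reserved.
\end{enumerate}
After action (2), each $G_s\in\cG$ has $s=\ell_t(e)$ for some $e$, so $|\cG|\leq T$. After action (3), the reserved rounds have distinct keys, so there are at most $T$ of them. The construction therefore continues forever.

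Let $F_\infty$ be the set of transitions that belong to infinitely many $F_t$. As there are finitely many transitions, there is a $t_0$ such that $F_t\subseteq F_\infty$ for all $t\geq t_0$. Every $G_t$ with $t\geq t_0$ is eventually released.

\smallskip\noindent\emph{A fair execution.}
Concatenate all rounds, but replace $\alpha_s$ by $\alpha_s{\setminus}G_s$ whenever the group of round $s$ is never released. Call the result $\beta$. Since $\alpha_s$ hides $G_s$, and the members of such a group take no step after $\alpha_s$, the sequence $\beta$ is an execution. After each round it is in the configuration $C^{\cS}$, where $\cS$ consists of the current groups that are never released.

A process that is not idle in $\beta$ at the end of a round thus belongs to a group that is released later, and so takes another step. Hence $\beta$ is fair.

\smallskip\noindent\emph{Every $e\in F_\infty$ is relayed in $\beta$.}
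For each $t\geq t_0$ with $e\in F_t$, choose a step of $\alpha_t$ as in Lemma~\ref{lem:group}(c). These infinitely many steps all occur in $\beta$; in particular, $\beta$ is infinite. Consider the one in $\alpha_t$, and let $u$ be the next round with $e\in F_u$. The process taking this step belongs to $G_t$ and does not move again until $G_t$ is released. By action (2), this does not happen before $\alpha_u$ has ended. So the chosen steps satisfy Definition~\ref{def:relay}.

\smallskip\noindent\emph{Some round $s$ with $F_s\subseteq F_\infty$ stays reserved forever.}
Call round $s$ \emph{good} if $F_s\subseteq F_\infty$. Choose $t_1\geq t_0$ such that every $e\in F_\infty$ belongs to some $F_t$ with $t_0\leq t\leq t_1$. For $t\geq t_1$ we have $\ell_t(e)\geq t_0$ if $e\in F_\infty$, and $\ell_t(e)<t_0$ otherwise. From round $t_1$ on, therefore, the key of a reserved round lies in $F_\infty$ exactly when that round is good. A good round can then lose its reservation only to an earlier good round.

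Round $t_1$ is good, so some good round is reserved at its end. Let $s$ be the earliest such round. Only later rounds are reserved afterwards, so $s$ never loses its reservation.

\smallskip
Process $r_s$ takes no step in round $s$ or later. Its final state in $\beta$ is thus the one used to define $F_s$, and all transitions of its solo run from $A_s$ are relayed in $\beta$. This contradicts Lemma~\ref{lem:relay}.
\end{proof}

\begin{cor}\label{cor:width}
If a family of starvation-free protocols uses $n^{o(1)}$ words of $w$ bits, then $w\geq(\frac14-o(1))\log_2 n$. Conversely, two words of $\lceil\log_2 n\rceil$ bits suffice.
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} gives $4^w>\sqrt n/(3m)$. The converse is the ticket lock, which has two counters modulo $n$. Its \lock\ applies fetch-and-increment to the first and waits until the second equals the returned value. Its \unlock\ increments the second.
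\end{proof}

The theorem also limits the construction of wide words from narrow ones, even when the construction is allowed to block.

\begin{cor}\label{cor:counter}
Consider a deterministic linearizable implementation, for $n$ processes, of a counter modulo $n$ with read and fetch-and-increment. Suppose that every operation terminates whenever all processes with pending operations keep taking steps. Then the implementation uses more than $\sqrt n/(6q^2)$ words of at most $q$ values.
\end{cor}
\begin{proof}
Two copies of the implementation yield a ticket lock, which is starvation-free. Apply Theorem~\ref{thm:main}.
\end{proof}

By contrast, $\lceil\log_2 n\rceil$ bits guarded by a test-and-set bit implement such a counter without deadlock.

\section{The Cost of Bounded Bypass}
\label{sec:bb}

Theorem~\ref{thm:main} applies to all three forms of bounded bypass, whatever the length of the doorway. When the doorway is short, a simpler argument gives more.

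\subsection{A Lower Bound}

The following theorem extends the pigeonhole argument of \cite{BJLFP82} to several words and several steps. For $m=d=1$ it gives their bound $q\geq n$.

\begin{thm}\label{thm:doorway}{\bf (The cost of a short doorway)}
Every {\MUTEX} protocol in the model of Section~\ref{sec:model} that has bounded bypass after $d\geq1$ steps uses $m\geq(n-1)/(q^d-1)$ words.
\end{thm}
\begin{proof}
Put $n_j=1+m(q^j-1)$, and suppose that $n>n_d$. Then also $n>q^d$. We prove the following claim for $j=0,\dots,d$.
\begin{quote}
Let $\cG$ be hidden in $C$, and let $P$ be a set of at least $n_j$ processes outside its groups. Then a $P$-only execution leads from $C$ to a configuration in which $\cG\cup\{G\}$ is hidden, for some $G\subseteq P$ with $|G|\leq q^j$. One member of $G$, its \emph{leader}, is idle if $j=0$, and otherwise has taken exactly $j$ steps of a \lock\ that is still pending.
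\end{quote}
For $j=0$, take a singleton and the empty execution.

Assume the claim for some $j<d$, and let $|P|\geq n_{j+1}=n_j+m(q-1)q^j$. We can apply the claim $m(q-1)+1$ times in a row, each time to the members of $P$ that are not yet in a group. Let $E$ be the resulting configuration. Among the new groups there are $q$, say $G_1,\dots,G_q$, whose leaders access the same word next. If these leaders each take one step, in this order, that word goes through values $v_0,\dots,v_q$. Choose $i<k$ with $v_i=v_k$. Let $\sigma$ and $\sigma'$ consist of the first $k$ and the first $i$ of these steps, respectively.

Let $\cB=\{G_{i+1},\dots,G_k\}$ and $G=\bigcup\cB$, so that $|G|\leq q^{j+1}$. The configuration $E^{\cG\cup\cB}\sigma'$ is reachable, and its non-idle processes are in $P\setminus G$. By Lemma~\ref{lem:flush}, a $(P\setminus G)$-only execution $\delta$ leads from it to a quiet configuration. Since $v_i=v_k$, both $E^{\cS}\sigma\delta$ and $E^{\cS\cup\cB}\sigma'\delta$ are defined and reachable for every $\cS\subseteq\cG$. The latter is the former with the members of $G$ in their alibis. Hence $\cG\cup\{G\}$ is hidden in $E\sigma\delta$.

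The leader of $G_k$ has now taken $j+1$ steps of its \lock. By Lemma~\ref{lem:hidden}(3) it is not critical, so it can serve as the leader of $G$. This proves the claim.

Apply the claim with $j=d$ to the initial configuration and the empty family, reaching a configuration $C'$. Let $r\notin G$. Running alone from $(C')^{\{G\}}$, process $r$ completes infinitely many passages. It does the same from $C'$, and so bypasses the leader of $G$ infinitely often. This is a contradiction.
\end{proof}

\subsection{A Matching Protocol}

For bits, the textbook bounded-waiting protocol \cite{SGG12} uses one test-and-set bit and $n$ flags, and a process raises its flag in its first step. With Theorem~\ref{thm:doorway}, this shows that bounded bypass costs between $n-1$ and $n+1$ bits.

For larger words, Algorithm~\ref{alg} adapts that protocol by letting several processes share a counter in place of their flags. Serving counted processes in batches is an idea that already appears in \cite{BJLFP82}. Let $q\geq8$ and $k=\lfloor q/4\rfloor-1$. Divide the processes into $c=\lceil n/k\rceil$ classes of at most $k$ members each. Class $g$ has a word W[$g$] with fields $\mathit{count}\in\{0,\dots,k\}$ and $\mathit{phase},\mathit{go}\in\{0,1\}$, which makes $4(k+1)\leq q$ values. There are two further words: a bit BUSY and a number $\text{REST}\in\{0,\dots,k-1\}$.

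\begin{algorithm}[t]
\caption{Bounded bypass with $q$-valued words. The code is for a process of class $g$. All words are initially zero. Angle brackets enclose a single step, and an assignment to a field is also a single step.}
\label{alg}
\begin{algorithmic}[1]
\State \lock\ :=
\State \quad $\langle\,$W[$g$].$\mathit{count}\gets$ W[$g$].$\mathit{count}+1$;\ \ $\mathit{ph}\gets$ W[$g$].$\mathit{phase}\,\rangle$\label{l:first}
\State \quad {\bf repeat}
\State \qquad {\bf if} test-and-set(BUSY) $=0$ {\bf then} \pass\label{l:tas}
\State \qquad $\langle\,\mathit{ok}\gets($W[$g$].$\mathit{go}=1\ \wedge\ $W[$g$].$\mathit{phase}\neq\mathit{ph})$;\ \ {\bf if} $\mathit{ok}$ {\bf then} W[$g$].$\mathit{go}\gets0\,\rangle$\label{l:take}
\State \quad {\bf until} $\mathit{ok}$
\Statex
\State \unlock\ := \pass
\Statex
\State \pass\ :=
\State \quad {\bf if} REST $>0$ {\bf then} \{\,REST $\gets$ REST $-\,1$;\ \ W[$g$].$\mathit{go}\gets1$;\ \ {\bf return}\,\}\label{l:rest}
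\State \quad {\bf for} $h=g+1,\dots,g+c$ (modulo $c$) {\bf do}\label{l:scan}
\State \qquad $\langle\,z\gets$ W[$h$].$\mathit{count}$;\ \ {\bf if} $z>0$ {\bf then} \{\,W[$h$].$\mathit{count}\gets0$;\ \ flip W[$h$].$\mathit{phase}$\,\}$\,\rangle$\label{l:batch}
\State \qquad {\bf if} $z>0$ {\bf then} \{\,REST $\gets z-1$;\ \ W[$h$].$\mathit{go}\gets1$;\ \ {\bf return}\,\}\label{l:grant}
\State \quad BUSY $\gets0$\label{l:free}
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}{\bf (Bounded bypass with $q$-valued words)}
For every $q\geq2$, there is a {\MUTEX} protocol with bounded bypass after one step that uses $O(\lceil n/q\rceil)$ words of at most $q$ values.
\end{thm}
\begin{proof}
For $q<8$, use the textbook protocol. For $q\geq8$, Algorithm~\ref{alg} uses $c+2=O(\lceil n/q\rceil)$ words.

Think of a single token, which is \emph{free} when BUSY $=0$ and \emph{offered} when some $\mathit{go}$ field is~1. A process acquires the free token in line~\ref{l:tas}, or the offered token in line~\ref{l:take}. It gives the token up in the last step of \pass. A process in \pass\ or in its critical section holds the token, which proves mutual exclusion.

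When line~\ref{l:batch} finds $z>0$, we say that the $z$ processes counted in that word form a \emph{batch}. By induction on the number of batches, all members of earlier batches have entered the critical section by then. Indeed, after the flip, the members of the new batch are the only waiting processes whose $\mathit{ph}$ differs from the phase of their class. Lines~\ref{l:grant} and~\ref{l:rest} then offer the token exactly $z$ times, and each offer is taken by a different member. Only afterwards can another scan (line~\ref{l:scan}) start or the token become free.

Let $p$ execute line~\ref{l:first}. From then until $p$ joins a batch, the count of its class is positive. At the time of this step, one scan or one batch may be in progress; this accounts for at most one batch. Any scan that starts later, while $p$ is not yet in a batch, forms a batch and does not reach line~\ref{l:free}. Each of these scans, except possibly the first, resumes just after the class at which the previous one stopped. Together they therefore visit each class at most once, until $p$ joins a batch. So $p$ is bypassed fewer than $2n$ times.

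Finally, the token keeps moving in a fair execution while $p$ waits. The function \pass\ takes a bounded number of steps, an offered token is taken by a member of the current batch, and a free token is taken in line~\ref{l:tas}. Hence $p$ enters its critical section.
\end{proof}

\subsection{A Hierarchy of Costs}

Table~\ref{tab} summarizes the bounds. For constant $q$, the step from deadlock-freedom to starvation-freedom already raises the cost from constant to polynomial. For constant $q$ and $d$, the last two rows are $\Theta(n)$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c}
\textbf{Property} & \textbf{Lower bound} & \textbf{Upper bound}\\ \hline\hline
Deadlock-freedom & $1$ & $1$\\ \hline
Starvation-freedom & $\sqrt n/(3q^2)$ & $O(\lceil n/q\rceil)$\\ \hline
Post-doorway B.B., $d$ steps & $\max\{\sqrt n/(3q^2),\ (n-1)/(q^d-1)\}$ & $O(\lceil n/q\rceil)$\\ \hline
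B.B.\ and intermittent B.B. & $(n-1)/(q-1)$ & $O(\lceil n/q\rceil)$
\end{tabular}
\caption{The number of $q$-valued words needed by deterministic protocols for $n$ processes, with arbitrary operations on single words. B.B.\ stands for bounded bypass.}
\label{tab}
\end{table}

We can now return to the flags of Bar-David's transformation.

\begin{cor}\label{cor:transform}
Consider a transformation that adds $m$ shared bits, with arbitrary single-bit operations, to any deterministic deadlock-free protocol for $n$ processes (the test-and-set lock included), and yields a deterministic protocol. If the result is always starvation-free, then $m>\sqrt n/12-1$. If it always has bounded bypass or intermittent bounded bypass, then $m\geq n-2$.
\end{cor}
\begin{proof}
Transform the one-bit test-and-set lock, and apply Theorem~\ref{thm:main}, or Theorem~\ref{thm:doorway} with $d=1$, to the resulting protocol of $m+1$ bits.
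\end{proof}

Bar-David's transformation adds $n$ flags and one $n$-valued register whose writes never overlap. It ensures intermittent bounded bypass even when these registers are merely safe \cite{GGS26}. A safe register can be stored bit by bit \cite{Lam86}, so $n+\lceil\log_2 n\rceil$ bits suffice for it. By Corollary~\ref{cor:transform}, no transformation with this guarantee can save more than $\lceil\log_2 n\rceil+2$ of these bits, whichever single-bit operations it uses.

\section{Discussion and Conclusions}

The classical bounds of \cite{BJLFP82} show that fairness needs only about $\log_2 n$ bits of information. We have shown that a deterministic protocol can come close to this amount only if its words are themselves of logarithmic size. On words of constant size, no choice of single-word operations brings starvation-freedom below $\Omega(\sqrt n)$ words, or bounded bypass below $\Omega(n)$ words.

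The main tool is Lemma~\ref{lem:relay}. It conceals a step without overwriting it or making it ineffective, by passing the obligation to perform it from one process to the next. For this reason it needs no assumption on the operations or on what processes remember.

Our bounds leave a gap. For constant $q$, the cost of starvation-freedom, and of post-doorway bounded bypass with a long doorway, lies between $\Omega(\sqrt n)$ and $O(n)$. The square arises twice in our proof: Lemma~\ref{lem:group} may need $T$ explorations of $2T+1$ processes, and Theorem~\ref{thm:main} may keep $T$ groups of $2T$ processes hidden. A linear bound would have to avoid both. A protocol with $o(n)$ bits, on the other hand, would show that starvation-freedom is asymptotically cheaper than bounded bypass.

Finally, our lower bounds do not cover randomized protocols, operations that access several words at once, or memories that combine small read-modify-write words with large read/write registers. We leave these cases open.

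\end{document}
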